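\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{e}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bW}{\bm{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\asto}{\xrightarrow{\text{a.s.}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Learning Rate\\ under Randomized Collaborations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of \.Inan, Kayaalp, Telatar, and Sayed: agents that consult one random neighbor per round learn, almost surely, at the same exponential rate as agents that consult all their neighbors. We prove it, under the original hypothesis of finite divergences, from a one-step bound on second moments and the strong law of large numbers for i.i.d.\ scalars. The proof needs no martingales, no mixing estimates, and no analysis of random matrix products.
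\end{abstract}

\section{Introduction}
In non-Bayesian social learning \cite{jadbabaie,zhao,nedic,lalitha}, a network of agents tries to identify an unknown hypothesis. Each agent alternates between applying Bayes' rule to its own data and pooling its belief with those of its neighbors. Under geometric pooling, the belief in a wrong hypothesis decays exponentially, at a rate equal to a weighted average of the agents' Kullback--Leibler (KL) divergences \cite{nedic,lalitha}. The main theorem of \.Inan, Kayaalp, Telatar, and Sayed \cite[Theorem 1]{inan} says that this rate is unchanged when each agent hears from a single random neighbor per round. This note gives an elementary proof of that theorem.

The closest earlier proof is the one in \cite{inan}. It expands the log-belief ratios in products of random matrices and proves a law of large numbers for these products, using geometric mixing and pairwise covariance bounds. It then reverses time and treats the data with Kronecker's lemma, the martingale convergence theorem, and Kolmogorov's truncation lemma. Later works study other kinds of randomness, such as a randomly chosen hypothesis to discuss \cite{trends} or agents that sometimes stay silent \cite{cemri}. Bajovi\'c \cite{bajovic} derives almost sure rates over random networks from large deviation bounds, but assumes symmetric matrices, data that are i.i.d.\ across agents, and finite exponential moments. For random recursions that are monotone and commute with the addition of constants, Kingman's subadditive ergodic theorem gives growth rates for the largest and smallest coordinates \cite{vincent}; see also \cite{merlet}. That approach leaves the two rates to be computed.

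Our argument works directly with the one-step recursion and consists of three observations:
\begin{itemize}
\item[(i)] For bounded data, the centered log-belief ratios have bounded means. By convexity, their largest second moment then grows by at most a constant per step.
\item[(ii)] This gives almost sure convergence along the perfect squares. Averaging never increases the maximum norm, so the times in between follow.
\item[(iii)] For the same reason, the effect of the unbounded part of the data is at most a sum of i.i.d.\ scalars with small mean.
\end{itemize}
Each device is classical. Convexity of the square is used for random averaging without inputs by Touri and Nedi\'c \cite{touri}. The means are bounded through the Poisson equation of Markov chain theory. Passing through the squares is a textbook method \cite[Chapter 7]{grimmett}, which \cite{inan} also applies to its matrix products, and approximating integrable functions by bounded ones is routine in ergodic theory. Our contribution is to show that these devices, applied to the log-belief ratios themselves, are all that the theorem requires.

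\section{Notation}
Boldface marks random quantities. We write $\iprod{u}{v}$ for the inner product on $\mathbb{R}^K$, $\one$ for the all-ones vector, $\mathbb{I}\{\cdot\}$ for an indicator, and $\asto$ for almost sure convergence. The only norm used is the \emph{maximum norm} $\|u\|\triangleq\max_k|u_k|$. Logarithms are to base $e$.

\section{Problem Formulation}
The model is that of \cite{inan}. There are $K$ agents and a finite set $\Theta$ of hypotheses, of which $\theta^\circ$ is true. Agent $k$ has likelihoods $L_k(\cdot|\theta)$, $\theta\in\Theta$, and at time $i\ge1$ it sees a sample $\bxi_{k,i}$ from $L_k(\cdot|\theta^\circ)$. The tuples $(\bxi_{1,i},\dots,\bxi_{K,i})$ are i.i.d.\ in $i$, with arbitrary dependence inside a tuple.

At time $i$, agent $k$ also selects one agent to listen to, agent $\ell$ being selected with probability $a_{\ell k}$. Let $\bA_i$ have $(\ell,k)$ entry $1$ if $k$ selects $\ell$ at time $i$, and $0$ otherwise. The matrices $\bA_i$ are i.i.d.\ and independent of the data, with mean $A\triangleq[a_{\ell k}]$.

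\begin{assumption}\label{as:network}
The columns of $A$ are probability vectors, every agent can be reached from every other along positive entries of $A$, and some diagonal entry of $A$ is positive.
\end{assumption}

We denote by $\pi$ the Perron vector of $A$, i.e., the probability vector with $A\pi=\pi$. Its entries are positive.

\subsection{The Algorithm}
Fix $\alpha\in[0,1)$ and put $\bar\alpha\triangleq1-\alpha$. Agent $k$ holds a probability vector $\bmu_{k,i}$ on $\Theta$, its belief, which is strictly positive at time $0$. If $k$ selects $\ell$ at time $i$, it computes
\begin{align}
\bpsi_{k,i}(\theta)&\propto L_k(\bxi_{k,i}|\theta)\,\bmu_{k,i-1}(\theta), &&\text{(Adapt)}\label{eq:adapt}\\
\bmu_{k,i}(\theta)&\propto\bpsi_{k,i}(\theta)^{\alpha}\,\bpsi_{\ell,i}(\theta)^{\bar\alpha}, &&\text{(Combine)}\label{eq:combine}
\end{align}
where each vector is normalized to sum to one over $\Theta$.

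\section{Analysis of the Algorithm}\label{sec:analysis}
Fix $\theta\ne\theta^\circ$, and let $\blam_i,\bx_i$ be the vectors with entries
\begin{equation}
\blam_{k,i}\triangleq\log\frac{\bmu_{k,i}(\theta^\circ)}{\bmu_{k,i}(\theta)},\qquad
\bx_{k,i}\triangleq\log\frac{L_k(\bxi_{k,i}|\theta^\circ)}{L_k(\bxi_{k,i}|\theta)}.
\end{equation}
The entries of $d\triangleq\E[\bx_1]$ are the divergences $d_k=D_{\text{KL}}(L_k(\cdot|\theta^\circ)\,\|\,L_k(\cdot|\theta))$. Assuming only that they are finite, we will show that
\begin{equation}\label{eq:goal}
\tfrac1i\blam_i\asto\iprod{\pi}{d}\one.
\end{equation}
Since $|x|\le x+2e^{-x}$ for real $x$ and $\E[e^{-\bx_{k,1}}]\le1$, we have $\E[|\bx_{k,1}|]\le d_k+2$. Hence $\E[\|\bx_1\|]<\infty$.

Taking log-ratios in \eqref{eq:adapt}--\eqref{eq:combine} cancels the normalizations and leaves
\begin{equation}\label{eq:recursion}
\blam_i=\bW_i(\blam_{i-1}+\bx_i),\qquad \bW_i\triangleq\alpha I+\bar\alpha\bA_i^T.
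\end{equation}
The rows of $\bW_i$ are probability vectors, and so are those of its mean $P=[p_{k\ell}]\triangleq\alpha I+\bar\alpha A^T$. Moreover, $\pi^TP=\pi^T$, and $P$ is irreducible because $\bar\alpha>0$.

A matrix whose rows are probability vectors fixes $\one$ and does not increase the maximum norm. Therefore any sequences related by $\bz_i=\bW_i(\bz_{i-1}+\by_i)$ satisfy, on every sample path,
\begin{equation}\label{eq:pathwise}
\|\bz_i\|\le\|\bz_j\|+\sum_{n=j+1}^{i}\|\by_n\|,\qquad 0\le j\le i.
\end{equation}
We begin with inputs that are bounded and centered.

\begin{lemma}\label{lem:bounded}
Let $\by_i=f(\bx_i)$ for a measurable $f:\mathbb{R}^K\to\mathbb{R}^K$. Suppose that $\|\by_i\|\le B$ for a constant $B$, and that $b\triangleq\E[\by_1]$ satisfies $\iprod{\pi}{b}=0$. Define $\bz_0=0$ and $\bz_i=\bW_i(\bz_{i-1}+\by_i)$. Then $\frac1i\bz_i\asto0$.
\end{lemma}

\begin{proof}
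Note that $\bW_i$, $\by_i$, and $\bz_{i-1}$ are bounded and mutually independent.

\emph{The mean.} If $Pu=u$ and $u_k$ is a largest entry of $u$, then $u_\ell=u_k$ whenever $p_{k\ell}>0$, so $u$ is constant by irreducibility. The range of $I-P$ thus has dimension $K-1$. It is orthogonal to $\pi$, so it contains every vector orthogonal to $\pi$. In particular, $b=h-Ph$ for some $h$. Now $\E[\bz_i]=P(\E[\bz_{i-1}]+b)$ gives
\begin{equation}\label{eq:mean}
\E[\bz_i]=\sum_{n=1}^iP^nb=Ph-P^{i+1}h,
\end{equation}
whence $\|\E[\bz_i]\|\le2\|h\|$ for all $i\ge0$.

\emph{The second moment.} With $C\triangleq4B\|h\|+B^2$,
\begin{equation}\label{eq:second}
\begin{split}
\E[\bz_{k,i}^2]
&\stackrel{(a)}{\le}\E\Big[\sum_\ell[\bW_i]_{k\ell}\,(\bz_{\ell,i-1}+\by_{\ell,i})^2\Big]\\
&\stackrel{(b)}{\le}\sum_\ell p_{k\ell}\big(\E[\bz_{\ell,i-1}^2]+2b_\ell\,\E[\bz_{\ell,i-1}]+B^2\big)\\
&\stackrel{(c)}{\le}\max_\ell\E[\bz_{\ell,i-1}^2]+C.
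\end{split}
\end{equation}
Here $(a)$ is convexity of the square, $(b)$ uses independence and $|\by_{\ell,i}|\le B$, and $(c)$ uses the bound on the mean. By induction, $\E[\bz_{k,i}^2]\le Ci$ for all $k$ and $i$.

\emph{Convergence.} For each $k$,
\begin{equation}
\E\bigg[\sum_{m\ge1}\Big(\frac{\bz_{k,m^2}}{m^2}\Big)^2\bigg]\le\sum_{m\ge1}\frac{C}{m^2}<\infty.
\end{equation}
The series inside the expectation is therefore almost surely finite, and its terms tend to zero. Thus $\|\bz_{m^2}\|/m^2\asto0$. For a general $i$, let $m=\lfloor\sqrt i\rfloor$. Then $0\le i-m^2\le2m$, and \eqref{eq:pathwise} gives
\[
\frac{\|\bz_i\|}{i}\le\frac{\|\bz_{m^2}\|+2mB}{m^2}\asto0.\qedhere
\]
\end{proof}

To deduce \eqref{eq:goal}, we use the classical strong law of large numbers \cite[Chapter 12]{williams}: the averages of i.i.d.\ integrable real random variables converge almost surely to their mean. Fix a positive integer $M$ and set
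\begin{equation}
\begin{aligned}
\br_i&\triangleq\bx_i\,\mathbb{I}\{\|\bx_i\|>M\}, &\quad \epsilon_M&\triangleq\E[\|\br_1\|],\\
c_M&\triangleq\iprod{\pi}{d-\E[\br_1]}, &\quad \by_i&\triangleq\bx_i-\br_i-c_M\one.
\end{aligned}
\end{equation}
Then $\|\by_i\|\le M+|c_M|$ and $\iprod{\pi}{\E[\by_1]}=0$, so Lemma \ref{lem:bounded} applies. Let $\bz_i$ be the sequence defined there, and put $\be_i\triangleq\blam_i-ic_M\one-\bz_i$. By \eqref{eq:recursion} and $\bW_i\one=\one$,
\begin{equation}
\be_i=\bW_i(\be_{i-1}+\br_i),\qquad\be_0=\blam_0.
\end{equation}
Applying \eqref{eq:pathwise} to $\be_i$ and using $|c_M-\iprod{\pi}{d}|\le\epsilon_M$, we get
\begin{multline}\label{eq:final}
\big\|\tfrac1i\blam_i-\iprod{\pi}{d}\one\big\|\\
\le\epsilon_M+\frac{\|\bz_i\|+\|\blam_0\|}{i}+\frac1i\sum_{n=1}^i\|\br_n\|.
\end{multline}
By Lemma \ref{lem:bounded} and the strong law, the right-hand side tends to $2\epsilon_M$ almost surely. Since there are countably many $M$, this holds for all of them on one event of probability one. The left-hand side does not involve $M$, and $\epsilon_M\to0$ as $M\to\infty$ because $\|\bx_1\|$ is integrable. This proves \eqref{eq:goal}, which is \cite[Theorem 1]{inan}:

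\begin{theorem}[Asymptotic Convergence Rate]\label{thm:rate}
Let Assumption \ref{as:network} hold, let $\alpha\in[0,1)$, and let $d_1,\dots,d_K$ be finite. Then every agent $k$ satisfies
\begin{equation}
\tfrac1i\blam_{k,i}\asto\iprod{\pi}{d}.
\end{equation}
\end{theorem}

Since $\pi$ is positive and $d$ is nonnegative, $\blam_{k,i}\asto\infty$ whenever $d\ne0$. Displaying the dependence on $\theta$, we have $1/\bmu_{k,i}(\theta^\circ)=1+\sum_{\theta\ne\theta^\circ}e^{-\blam_{k,i}(\theta)}$, and we recover \cite[Corollary 2]{inan}.

\begin{corollary}[Truth Learning]
If the vector $d$ is finite and nonzero for each $\theta\ne\theta^\circ$, then $\bmu_{k,i}(\theta^\circ)\asto1$ for every agent $k$.
\end{corollary}

The proof used only that the $\bW_i$ are i.i.d.\ row-stochastic matrices, independent of the data, whose mean is irreducible with stationary vector $\pi$. The positive diagonal entry in Assumption \ref{as:network} is therefore unnecessary. The variant in \cite{inan} with agent-dependent weights $\alpha_k\in[0,1)$ is covered as well. There $\bW_i=J+(I-J)\bA_i^T$ with $J=\operatorname{diag}(\alpha_1,\dots,\alpha_K)$, and $\pi$ is replaced by the probability vector with entries proportional to $\pi_k/(1-\alpha_k)$.

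\section{A Special Case: Replacement}
The case $\alpha=0$ shows why we kept time running forward; nothing above depends on this section. Take $\blam_0=0$ and compare
\begin{equation}
\blam_i=\sum_{n=1}^i\bW_i\cdots\bW_n\bx_n,\quad
\tilde\blam_i\triangleq\sum_{n=1}^i\bW_1\cdots\bW_n\bx_n.
\end{equation}
Both \cite[Lemma 2]{inan} and the separate proof for $\alpha=0$ in \cite[Section V]{inan} reverse the time index, and so work with $\tilde\blam_i$. The two vectors have the same law for each fixed $i$, but the two processes need not have the same law.

For example, let $K=2$, $\alpha=0$, and $a_{\ell k}=\frac12$ for all $\ell,k$. Let selections and data be independent across agents, with binary observations whose log-likelihood ratios are $\pm1$. Every increment of $\tilde\blam_{1,i}$ is then $\pm1$. Yet with positive probability both agents select themselves at time $1$, agent $1$ selects agent $2$ at time $2$, and $(\bx_{1,1},\bx_{2,1},\bx_{2,2})=(-1,1,1)$. On this event $\blam_{1,i}$ jumps from $-1$ to $2$.

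Time reversal by itself thus transfers convergence in probability, while almost sure convergence calls for a further argument. The same distinction appears in adaptive social learning \cite{bordignon}, and for max-plus products in \cite{merlet}, where it is handled with Kingman's theorem. Section \ref{sec:analysis} needs no such step: an individual agent may jump, but \eqref{eq:pathwise} limits how fast the maximum over the network can grow.

\section{Discussion}
The proof explains why random selection leaves the rate unchanged. In expectation, the randomized recursion is the deterministic one with matrix $P$, whose stationary vector is $\pi$ for every $\alpha<1$. For bounded data, \eqref{eq:second} shows that the root-mean-square deviation from the linear trend is $O(\sqrt i)$, however the agents' selections are coupled within a round. Connectivity enters only through \eqref{eq:mean}. The one probabilistic limit theorem we quote is applied to the scalars $\|\br_n\|$, which do not involve the network.

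\end{document}
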